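\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CSM}{\Sigma_{\rm CSM}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Learning a Factor Model with Unknown Residual Variances via Bias-Corrected PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to learn a Gaussian factor model when the dimension is comparable to the sample size $N$. Kao and Van Roy showed that large sample eigenvalues exceed their out-of-sample optimal values by a nearly constant amount. They assumed equal residual variances and a fixed number of factors with fixed, distinct strengths. We prove a nonasymptotic version of their theorem for any $o(N)$ factors, arbitrary loadings, and arbitrary unknown residual variances. It holds simultaneously for all rescalings of the variables that are correct on average, including rescalings fitted to the same data. From it we derive the exact asymptotic minimax Kullback--Leibler risk for every profile of factor strengths, and a single estimator that attains it.
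\end{abstract}

\section{Introduction}

A factor model explains $M$ observed variables through a few common factors and independent residuals. Its covariance matrix is the sum of a low-rank matrix and a diagonal one. We wish to estimate this matrix from $N$ observations, where $\rho=M/N$ is of order one, and we judge an estimate by the likelihood that it assigns to new data.

When all residuals have the same variance $\sigma^2$, maximum likelihood reduces to principal component analysis (PCA) and keeps the leading sample eigenvalues unchanged \citep{TB99}. \citet[Theorem~2]{KV13} showed that the large ones are too high by about $2\rho\sigma^2$, which explains the success of their trace-penalized estimator. Their theorem concerns a fixed number of factors with fixed, distinct strengths and $\rho<1$. For unequal residual variances they proposed to learn a rescaling of the variables together with the model, but they analyzed this method only in an idealization where the correct rescaling is given.

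Removing the idealization meets two obstacles. The fitted rescaling depends on the same noise that biases the eigenvalues. Moreover, it need not be close to the correct one in every coordinate, since a factor that loads on only one or two variables leaves their residual variances unidentifiable. Our main result, Theorem~\ref{thm:main}, handles both. It gives the bias correction simultaneously for all rescalings that are nearly correct in most coordinates, whatever they do in the others. The factors may be tied, arbitrarily weak or strong, and concentrated on few variables. Their number $K$ may be any $o(N)$, and this condition is sharp.

This uniformity lets us choose the rescaling by minimizing an estimate of out-of-sample loss. We call the method \emph{corrected scaled maximum-likelihood} (CSM) estimation. For every factor model, twice its Kullback--Leibler risk is at most $\rho+\sum_i r(\ell_i)+o(K)$, where $\ell_i$ is the strength of the $i$th factor and $r$ is an explicit function (Theorem~\ref{thm:upper}). A matching minimax lower bound holds for all covariance estimators (Theorem~\ref{thm:lower}).

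Our work is closest to that of \citet{DGJ18} and \citet{LR21}. The former derive optimal eigenvalue shrinkers under white noise. The shrinker that we use is theirs, and $r$ is its limiting loss in their setting. The latter whiten heteroscedastic noise, shrink, and unwhiten. We go beyond these papers in three ways. First, \citet{LR21} need the noise covariance, or an estimate consistent in operator norm, and \citet{GLR22} need separate noise-only samples. We need neither. Second, these papers fix the number and strengths of the factors, whereas our bounds are uniform in both. Third, we determine the price of not knowing the residual variances, and we prove optimality among all estimators rather than among shrinkers. Other analyses of unknown residual variances assume strong factors \citep{BL12}, or assume incoherent loadings and give rates for the factor subspace \citep{ZCW22}.

A second line of research describes the sample eigenvectors of a given, nonrandom covariance matrix. \citet{LP11} identify the optimal eigenvalues in an averaged sense. \citet{BKYY16}, \citet{DLY24} and \citet{LP24} treat individual eigenvectors when the number of spikes is bounded, and \citet{CHP20} allow a growing number of spikes provided that they diverge. These results cover non-Gaussian data, and several have sharper error rates than ours, but they do not provide uniformity over rescalings chosen from the data.

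\section{Problem Formulation}

A \emph{$k$-factor model} is a matrix $F+R$, where $F\succeq0$ has rank at most $k$ and $R\succ0$ is diagonal. The data $\cX$ consist of $N$ independent samples from $\cN(0,\Sigma_*)$, where $\Sigma_*=F_*+R_*$ is an $M\times M$ $K$-factor model and $K\ge1$. If this decomposition is not unique, our results hold for each choice. The \emph{strengths} $\ell_1\ge\dots\ge\ell_K\ge1$ are the $K$ largest eigenvalues of $R_*^{-1/2}\Sigma_*R_*^{-1/2}$.

We assume that $\rho=M/N\in[\rho_0,1/\rho_0]$ for a fixed $\rho_0>0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\rho_0$ and may change from line to line.

Let $S$ be the sample covariance matrix. The in-sample and out-of-sample losses of an estimate $\Sigma$ are
\[
\cL(\Sigma)=\tr(\Sigma^{-1}S)+\log\det\Sigma,\qquad
D(\Sigma,\Sigma_*)=\tr(\Sigma^{-1}\Sigma_*)-\log\det(\Sigma^{-1}\Sigma_*)-M.
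\]
The second is twice the Kullback--Leibler divergence, that is, twice the shortfall in expected log-likelihood on a new sample. It is the sum of $\psi(x)=x-1-\log x$ over the eigenvalues of $\Sigma^{-1}\Sigma_*$.

A \emph{scaling} is a matrix $T=\diag(T_1,\dots,T_M)\succ0$. Given $T$, let $s_1\ge\dots\ge s_M$ and $b_1,\dots,b_M$ be the eigenvalues and orthonormal eigenvectors of $TST$, and let $h_i^*=b_i^\top T\Sigma_*Tb_i$. Then
\begin{equation}\label{eq:oracle}
D\Big(T^{-1}\sum_ih_ib_ib_i^\top T^{-1},\Sigma_*\Big)=\sum_i\psi(h_i^*/h_i)+\text{terms not involving the }h_i,
\end{equation}
so the $h_i^*$ are the best eigenvalues to attach to these eigenvectors.

\section{Learning Algorithms}

\subsection{Uniform Residual Variances}

Suppose first that $R_*=I$. Let $s_\pm=(1\pm\sqrt\rho)^2$ and $\ell_+=1+\sqrt\rho$. A fixed factor of strength $\ell>\ell_+$ produces a sample eigenvalue near $s=\ell+\rho\ell/(\ell-1)$ \citep{BS06,Paul07}. For $s>s_+$, let $\hat\ell=\hat\ell(s)>\ell_+$ solve this equation, and for $s\le s_+$ put $\hat\ell(s)=\ell_+$. Define
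\[
\eta(s)=\frac{\hat\ell(\hat\ell-1)}{\hat\ell-1+\rho}.
\]
This is the entropy-loss shrinker of \citet{DGJ18}, and the same expression appears in the proof of \citet[Theorem~2]{KV13}. It equals $1$ for $s\le s_+$. For $s>s_+$,
\begin{equation}\label{eq:constant}
\eta(s)=s-(2+\epsilon)\rho,\qquad \epsilon=\frac1{\hat\ell-1}+\frac{1-\rho}{\hat\ell-1+\rho}.
\end{equation}
The trace penalty of Kao and Van Roy subtracts one constant from all leading eigenvalues. We use the exact correction, which equals $\rho+2\sqrt\rho$ at $s_+$ and tends to $2\rho$ at infinity.

\subsection{Nonuniform Residual Variances}

For a scaling $T$ and an integer $0\le k\le\min(M,N)$, we correct the top $k$ eigenvalues of the scaled data and undo the scaling:
\[
\Sigma^{k,T}=T^{-1}\Big(I+\sum_{i\le k}(\eta(s_i)-1)b_ib_i^\top\Big)T^{-1}.
\]
With $\Psi(s)=\psi(\eta(s))$, we score this estimate by
\begin{align}
\Phi_k(T)&=\cL(\Sigma^{k,T})+\sum_{i\le k}\big(s_i-\eta(s_i)\big)\big(1-1/\eta(s_i)\big)\label{eq:Phi}\\
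&=\tr(TST)-\log\det T^2-\sum_{i\le k}\Psi(s_i).\notag
\end{align}
Each summand in \eqref{eq:Phi} is nonnegative and estimates the overfitting due to one factor. For a strong factor it is about $2\rho$, which agrees with the criterion of \citet{Akaike87}.

Given a cap $\bar K$ and a parameter $\kappa\in[0,1]$, the CSM estimate is $\CSM=\Sigma^{k,T}$, where $(k,T)$ is any measurable choice that comes within $1/N$ of
\begin{equation}\label{eq:CSM}
\inf_{0\le k\le\bar K,\ T}\ \{\Phi_k(T)+\kappa k\}.
\end{equation}
We allow this tolerance because the infimum may be approached only as some $T_m\to\infty$. The objective can be lowered by a step that costs one PCA, of the kind that \citet{KM19} use for maximum likelihood. We set $\Psi'(s)=0$ for $s\le s_+$.

\begin{proposition}\label{prop:descent}
Let $e_m=(TST)_{mm}-\sum_{i\le k}s_i\Psi'(s_i)b_{im}^2$. Replacing each $T_m^2$ by $T_m^2/e_m$ lowers $\Phi_k$ by at least $\sum_m\psi(e_m)$.
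\end{proposition}

The problem \eqref{eq:CSM} is not convex, and we do not claim that this iteration always solves it. Proposition~\ref{prop:corr} gives a case in which a single PCA already has the optimal risk.

\section{Analysis}

\subsection{Correcting the Eigenvalues}

We measure the error of a scaling by
\[
\omega(T)=\frac1M\sum_{m=1}^M\min\big\{(T_m^2(R_*)_{mm}-1)^2,\,1\big\}.
\]
This is small even when a small fraction of the entries of $T$ are arbitrarily wrong.

\begin{theorem}\label{thm:main}
Let $\Sigma_*$ be any $K$-factor model with $K\le cN$. With probability at least $1-CN^{-20}$, simultaneously for all scalings $T$ with $\omega(T)\le c$ and all $i$ with $s_i\ge1+\rho$,
\[
\Big|\frac{h_i^*}{\eta(s_i)}-1\Big|\le C\Big(\frac KN+\omega(T)\Big)^{1/120}.
\]
\end{theorem}

The range $s_i\ge1+\rho$ contains the upper half of the noise spectrum $[s_-,s_+]$ and everything above it. To recover Theorem~2 of \citet{KV13}, take $R_*=\sigma^2I$ and $T=I/\sigma$, and fix $K$ and the strengths. If $\ell_i>\ell_+$, then $\hat\ell(s_i)\to\ell_i$, and \eqref{eq:constant} is their formula in units of $\sigma^2$.

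The conclusion can fail when $K/N\to\gamma>0$. Let all $K$ strengths equal $\ell\to\infty$ and let $T=R_*^{-1/2}$. Then $h_1^*\le\ell$, while restricting $TST$ to the factor space gives $\eta(s_1)\ge(1-o(1))(1+\sqrt\gamma)^2\ell$ in probability.

The next result shows that scalings learned by likelihood meet the hypothesis of the theorem.

\begin{proposition}\label{prop:local}
On the event of Theorem~\ref{thm:main}, every $k$-factor model $\Sigma=F+T^{-2}$ with $n=K+k\le cN$ satisfies
\[
D(\Sigma,\Sigma_*)\le2\big(\cL(\Sigma)-\cL(\Sigma_*)\big)+Cn,\qquad M\omega(T)\le C\big(D(\Sigma,\Sigma_*)+n\big).
\]
\end{proposition}

Suppose that $K\le\bar K=o(N)$. Then Theorem~\ref{thm:main} applies, with vanishing error, to the scaling of any maximum likelihood estimate with $\bar K$ factors. By \eqref{eq:oracle}, each eigenvalue $s_i\ge1+\rho$ that this estimate keeps unchanged costs an avoidable $\psi(\eta(s_i)/s_i)+o(1)$. The theorem also applies to the scaled trace-penalized estimate of Kao and Van Roy, if its number of factors is capped at $\bar K$ and its penalty weight is $\lambda=O(M\sigma^2)$ with $\sigma^2=(\det R_*)^{1/M}$. Indeed, the true model is feasible for their program and pays a penalty of at most $\lambda K/\sigma^2$, so an optimal solution has $\cL(\Sigma)\le\cL(\Sigma_*)+O(K)$.

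\subsection{Out-of-Sample Risk}

Define $r(\ell)=\psi(\ell)$ for $0<\ell\le\ell_+$, and
\[
r(\ell)=\frac{\rho\ell}{\ell-1+\rho}-\log\Big(1+\frac\rho{\ell-1}\Big)\qquad\text{for }\ell>\ell_+.
\]
On $[1,\infty]$ this function increases from $r(1)=0$ to $r(\infty)=\rho$.

\begin{theorem}\label{thm:upper}
Let $K\le\bar K\le cN$ and $\kappa=(\bar K/N)^{1/300}$. For every $K$-factor model,
\[
\E\,D(\CSM,\Sigma_*)\le\rho+\sum_{i=1}^Kr(\ell_i)+C\kappa K.
\]
With $\kappa=0$ instead, the bound holds with last term $C\bar K(\bar K/N)^{1/280}$.
\end{theorem}

In the first bound, any cap $\bar K=o(N)$ gives an error $o(K)$, so CSM does not need to know the number of factors. The leading terms cannot be improved.

\begin{theorem}\label{thm:lower}
Let $N\to\infty$ and $K=o(N)$, and let $\infty\ge\bar\ell_1\ge\dots\ge\bar\ell_K\ge1$ depend on $N$ in any way. Let $\mathcal F$ be the set of $K$-factor models with strengths $\ell_i\le\bar\ell_i$ for all $i$. Then
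\[
\inf_{\hat\Sigma}\ \sup_{\Sigma_*\in\mathcal F}\ \E\,D(\hat\Sigma,\Sigma_*)=\rho+\sum_{i=1}^Kr(\bar\ell_i)+o(K),
\]
where the infimum is over all positive definite estimators. CSM attains this value whenever $K\le\bar K=o(N)$ and $\kappa=(\bar K/N)^{1/300}$.
\end{theorem}

For bounded $K$, the unknown residual variances therefore cost exactly $\rho$ in the limit, and each factor costs what it would if they were known. When $K\to\infty$, the first cost is absorbed by the error term. Over all $K$-factor models the minimax risk is $(1+o(1))(K+1)\rho$.

When the factors explain little of each individual variable, the sample variances are an adequate scaling, as in \citet{LR21}.

\begin{proposition}\label{prop:corr}
Let $f_m=(F_*)_{mm}/(R_*)_{mm}$. Suppose that $K=o(N)$, $\max_mf_m\to0$ and $\sum_mf_m^2=o(K)$. Then $T_m=S_{mm}^{-1/2}$ gives $\E\,D(\Sigma^{K,T},\Sigma_*)\le\rho+\sum_ir(\ell_i)+o(K)$.
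\end{proposition}

\section{Conclusion}

We have shown that the eigenvalue correction of Kao and Van Roy remains valid when residual variances are learned from the data, for arbitrary loadings and any sublinear number of factors. Building the correction into the likelihood yields an estimator with the exact asymptotic minimax risk.

Several questions remain. We have not shown that this risk can be attained in polynomial time for all loadings. Our error exponents are small and not optimized, and we report no experiments, so the behavior of CSM at moderate sample sizes is untested. It would also be valuable to allow non-Gaussian data and correlated residuals.

\appendix

\section{Proofs}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Projectors are orthogonal, and $P^\perp=I-P$. We start with the deterministic identity behind the constant $2\rho$.

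\begin{lemma}\label{lem:identity}
Let $Y$ be an $M\times N$ matrix, $P$ a projector, and $A=Y^\top P^\perp Y$. Let $YY^\top b=sb$ with $|b|=1$, and put $u=Y^\top Pb$ and $h'=|u|^2+|P^\perp b|^2$.
\begin{enumerate}
\item[(a)] If $s>0$ and $v=Y^\top b/\sqrt s$, then $(s-A)v=\sqrt s\,u$, $|Pb|^2=v^\top u/\sqrt s$, and
\[
s-h'=v^\top\big(2A-(A^2+A)/s\big)v.
\]
\item[(b)] For every $g>0$, we have $u^\top A((s-A)^2+g^2)^{-1}u\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|v|=1$, $Yv=\sqrt s\,b$ and $Y^\top Yv=sv$. Hence $(s-A)v=Y^\top PYv=\sqrt s\,u$ and $v^\top u=\sqrt s\,|Pb|^2$. It follows that
\begin{equation}\label{eq:hprime}
h'=1+s^{-1}v^\top\big((s-A)^2-(s-A)\big)v,
\end{equation}
and expanding gives the claim.

(b) Let $Z=P^\perp Y$ and $p=P^\perp b$. Applying $P^\perp$ to the eigenvalue equation gives $Zu=(s-ZZ^\top)p$. The quantity in (b) equals $(Zu)^\top((s-ZZ^\top)^2+g^2)^{-1}Zu$, which is at most $|p|^2$.
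\end{proof}

\subsection{Preliminaries}

For $s>s_+$ and $\theta=\hat\ell(s)-1$, direct calculation gives
\begin{gather*}
s-s_+=\frac{(\theta-\sqrt\rho)^2}\theta,\qquad \frac{ds}{d\theta}=\frac{\theta^2-\rho}{\theta^2},\qquad\eta(s)-1=\frac{\theta^2-\rho}{\theta+\rho},\\
\Psi'(s)=1-\frac1s-\frac{\rho^2}{(\theta+\rho)^2},\qquad r'(1+\theta)=\frac{\rho^2(1+\theta)}{\theta(\theta+\rho)^2}.
\end{gather*}
We use the following consequences without further comment.
\begin{itemize}
\item If $s\ge1$, then $0\le s-\eta(s)\le C$. If $s\le s_++g$ and $0<g\le1$, then $\hat\ell(s)-\ell_+$ and $\eta(s)-1$ are $O(\sqrt g)$.
\item $\Psi$ is convex, $0\le\Psi'<1$, and $s(1-\Psi'(s))\le Cs/\eta(s)$.
\item $\Psi(s)=(\psi-r)(\hat\ell(s))$, where $\psi-r$ is Lipschitz and vanishes on $(0,\ell_+]$. Also $|\ell r'(\ell)|\le C$.
\end{itemize}

Multiplying the data by $R_*^{-1/2}$ and each scaling by $R_*^{1/2}$ shifts $\cL$ and $\Phi_k$ by a common constant and preserves $D$, $\omega$, $s_i$ and $h_i^*$. So we take $R_*=I$ until the proof of Theorem~\ref{thm:lower}. Write $F_*=\Lambda\Lambda^\top$ with $\Lambda\in\R^{M\times K}$, and let $\Gamma=[\Lambda\ \ I]$. Then $S=XX^\top$ and $X=\Gamma G$, where $G$ is $(K+M)\times N$ with independent $\cN(0,1/N)$ entries. Let $W$ consist of the last $M$ rows of $G$, and put
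\[
E=I-GG^\top,\qquad\zeta_m=1-(WW^\top)_{mm}.
\]
For $\Sigma\succ0$, the matrix $H=\Gamma^\top\Sigma^{-1}\Gamma$ has the eigenvalues of $\Sigma^{-1}\Sigma_*$ together with $K$ zeros. Since $(x-2)_+\le2\psi(x)$,
\begin{equation}\label{eq:Hplus}
\tr(H-2I)_+\le2D(\Sigma,\Sigma_*).
\end{equation}

Fix a $K$-dimensional subspace $\cU$ containing the range of $\Lambda$. For $J\subseteq\{1,\dots,M\}$, let $\R^J$ be the corresponding coordinate subspace, let $P_J$ project onto $\cU_J=\cU+\R^J$, and put
\[
\cV_J=\R^K\oplus\cU_J,\quad A_J=W^\top P_J^\perp W,\quad d_J=K+|J|,\quad\varepsilon_J=(d_J/N)^{1/4}.
\]
Let $\mu$ be the Marchenko--Pastur law for $W^\top W$. It satisfies $x\,\mu(dx)=(2\pi)^{-1}\sqrt{(s_+-x)(x-s_-)}\,dx$ on $[s_-,s_+]$, with any remaining mass at zero, and $\int(s-x)^{-1}d\mu=1/\hat\ell(s)$ for $s>s_+$. For a $C^2$ function $f$, let $\|f\|$ be the maximum of $|f|,|f'|,|f''|$ on $[0,s_++1]$.

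We use three published estimates.
\begin{itemize}
\item The singular values of an $a\times b$ standard Gaussian matrix lie between $|\sqrt a-\sqrt b|-t$ and $\sqrt a+\sqrt b+t$ with probability at least $1-2\exp(-t^2/2)$ \citep{DS01}.
\item The expected spectral distribution of $W^\top W$ is within $CN^{-1/2}$ of $\mu$ in Kolmogorov distance \citep[Theorem~1.1, applied to $W$ or $W^\top$]{GT10}.
\item If $G'$ consists of at most $N/2$ given rows of $G$ and $N\ge8$, then \citet[Proposition~10.4]{HMT11} give
\begin{equation}\label{eq:smallball}
\Pr\big(\lambda_{\min}(G'G'^\top)\le x\big)\le(30x)^{N/4}.
\end{equation}
\end{itemize}
Since $1\le K\le cN$, we may always take $N$ to be large.

\begin{lemma}\label{lem:event}
If $K\le cN$, there is an event $\cE$ of probability at least $1-CN^{-20}$ on which the following hold.
\begin{enumerate}
\item[(a)] $\|G\|\le C$, $\|W\|^2\le s_++CN^{-1/4}$, and the top $\min(M,N)$ eigenvalues of $S$ are at least $s_--CN^{-1/4}$.
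\item[(b)] $\max_m|\zeta_m|\le N^{-1/4}$ and $|\sum_m\zeta_m^2-2\rho|\le N^{-1/4}$.
\item[(c)] For all $J$, all unit vectors $y\in\cV_J$ and all $f\in C^2$,
\[
\Big|y^\top Gf(A_J)G^\top y-\int f\,d\mu\Big|\le C\varepsilon_J\|f\|.
\]
In particular, $|y^\top Ey|\le C\varepsilon_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply the singular value bound to $G$, $W$ and $\Sigma_*^{-1/2}X$, and use $\Sigma_*\succeq I$. For (b), the variables $\sqrt N\zeta_m$ are independent, with mean zero, variance $2$, and bounded moments of every fixed order. The inequalities of Rosenthal and Markov give the claim.

For (c), take $\|f\|\le1$ and continue $f$ as a constant beyond $s_++1$, so that its total variation is at most $C$. By interlacing, a perturbation of rank $j$ changes $\tr f(\cdot)$ by at most $Cj$. Thus $\tr f(A_J)=\tr f(W^\top W)+O(d_J)$. For the same reason, the bounded differences inequality applies to the rows of $W$. It shows that $N^{-1}\tr f(W^\top W)$ is within $t+CN^{-1/2}$ of $\int f\,d\mu$, except with probability $2\exp(-cNt^2)$.

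For fixed $y\in\cV_J$, the vector $G^\top y\sim\cN(0,I/N)$ is independent of $A_J$. By Bernstein's inequality, $y^\top Gf(A_J)G^\top y$ is within $t$ of $N^{-1}\tr f(A_J)$, except with probability $2\exp(-cN\min(t,t^2))$.

Take $t=C_1\varepsilon_J$, so that both probabilities are at most $2\exp(-cC_1\sqrt{Nd_J})$. There are at most $\exp(C\sqrt{Nd_J})$ sets $J$ of a given size. The unit sphere of $\cV_J$ has a $\frac14$-net of size at most $9^{2d_J}$, and such a net controls a quadratic form up to a factor $2$. The functions $f$ have a uniform $N^{-1/4}$-net of size at most $\exp(CN^{1/4})$. For large $C_1$, a union bound completes the proof.
\end{proof}

\subsection{Correcting the Eigenvalues}

Call a scaling \emph{$(J,\delta)$-regular} if $\varepsilon_J\le\delta\le c$ and $|T_m^2-1|\le\delta$ for all $m\notin J$. Fix such a $T$, and let $\bar T$ be $T$ with its entries in $J$ replaced by $1$. Let $P$ project onto $T\cU_J=\bar T\cU_J$, and put
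\[
Y=TX,\quad\tilde S=YY^\top,\quad\tilde\Sigma=T\Sigma_*T,\quad A=Y^\top P^\perp Y,\quad\Delta=\bar T^2-I,\quad g=\delta^{1/5}.
\]
Let $h_i'=b_i^\top(P\tilde SP+P^\perp)b_i$, which is the quantity $h'$ of Lemma~\ref{lem:identity}.

The range of $P$ contains $\R^J$ and the range of $T\Lambda$. Hence $P^\perp T\Gamma=[0\ \ P^\perp\bar T]$ and $P^\perp\tilde\Sigma=P^\perp\bar T^2$, which give
\begin{equation}\label{eq:blocks}
P^\perp Y=P^\perp\bar TW,\qquad\tilde\Sigma=P\tilde\Sigma P+P^\perp+(\Delta-P\Delta P).
\end{equation}
Let $Q_J$ project onto $\cV_J$, and let $Q$ project onto $\cV=\R^K\oplus\bar T^2\cU_J$. Both $\|P-P_J\|$ and $\|Q-Q_J\|$ are $O(\delta)$. The difference $Q-Q_J$ has rank at most $2K$, because both subspaces contain $\R^K\oplus\R^J$ with codimension at most $K$. On $\cE$, therefore,
\begin{equation}\label{eq:QEQ}
\|A-A_J\|\le C\delta,\qquad\|QEQ\|\le C\delta,\qquad\|QEQ\|_*\le C(d_J\varepsilon_J+K\delta),
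\end{equation}
and $\|A\|\le s_++g/2$.

We also have $\|f(A)-f(A_J)\|\le C\delta\|f\|$. To see this, extend $f$ to a compactly supported $C^2$ function, so that $\int|t\hat f(t)|\,dt\le C\|f\|$, and use $\|e^{itA}-e^{itA_J}\|\le|t|\,\|A-A_J\|$.

If $a$ is in the range of $P$, then $u=Y^\top a$ equals $G^\top y$, where $y=\Gamma^\top Ta\in\cV$ and $|y|^2=a^\top\tilde\Sigma a$. Applying Lemma~\ref{lem:event}(c) to $Q_Jy$, first with $f=1$ and then with general $f$, gives
\begin{equation}\label{eq:iso}
|u|^2=a^\top\tilde Sa=(1+O(\delta))\,a^\top\tilde\Sigma a,\qquad
u^\top f(A)u=|u|^2\Big(\int f\,d\mu+O(\delta\|f\|)\Big).
\end{equation}
These estimates do not involve the size of $\Lambda$ or the entries of $T$ in $J$. When $f$ has a pole at $s\ge s_++g$, we apply \eqref{eq:iso} after continuing $f$ beyond $s_++g/2$ by its quadratic Taylor polynomial.

\begin{lemma}\label{lem:regular}
On $\cE$, every $(J,\delta)$-regular scaling satisfies:
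\begin{enumerate}
\item[(a)] $h_i^*=(1+O(\delta))h_i'+O(\delta)$ for all $i$;
\item[(b)] $h_i'\le1+C\sqrt g$ if $s_--g\le s_i\le s_++g$;
\item[(c)] $h_i'=\eta(s_i)+O(\delta^{1/20})$ if $s_i\ge1+\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$ and put $u=Y^\top Pb$. Part (a) follows from \eqref{eq:blocks} and from \eqref{eq:iso} with $a=Pb$.

Part (b) is a form of the usual resolvent argument for delocalization. The function $f(x)=x/((s-x)^2+g^2)$ has $\|f\|\le Cg^{-4}$, so $\delta\|f\|\le Cg$. The measure $x\,\mu(dx)$ gives $[s-2g,s+2g]$ mass at least $cg^{3/2}$, so $\int f\,d\mu\ge cg^{-1/2}$. Lemma~\ref{lem:identity}(b) and \eqref{eq:iso} now give $|u|^2\le C\sqrt g$.

For (c), suppose first that $1+\rho\le s\le s_++g$. Lemma~\ref{lem:identity}(a) gives $|Pb|^2\le|u|\le Cg^{1/4}$. Thus $h'$ and $\eta(s)$ are both $1+O(g^{1/4})$, as required.

Now let $s>s_++g$. The unit vector $v$ of Lemma~\ref{lem:identity} is proportional to $(I-A/s)^{-1}u$, so
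\[
s-h'=\frac{u^\top f_2(A)u}{u^\top f_1(A)u},\qquad f_1(x)=(1-x/s)^{-2},\quad f_2(x)=\Big(2x-\frac{x^2+x}s\Big)f_1(x).
\]
On $[0,s_++g/2]$ we have $f_1\ge1$ and $|f_2|\le Cf_1$. Also $\|f_1\|,\|f_2\|\le Cg^{-4}$ uniformly in $s$. By \eqref{eq:iso}, the ratio equals $\int f_2\,d\mu/\int f_1\,d\mu+O(g)$. Put $m_j=\int(s-x)^{-j}d\mu$. Undoing the expansion of \eqref{eq:hprime}, we obtain
\[
h'=1+\frac{1-m_1}{sm_2}+O(g).
\]
With $\theta=\hat\ell(s)-1$, we have $m_1=1/(1+\theta)$, $m_2=-dm_1/ds=\theta^2/((1+\theta)^2(\theta^2-\rho))$, and $s=(1+\theta)(\theta+\rho)/\theta$. The fraction is therefore $(\theta^2-\rho)/(\theta+\rho)=\eta(s)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE$. Given $T$, define $\delta$ by $\delta^6=(1+\rho)(K/N+\omega(T))$, and let $J=\{m:|T_m^2-1|>\delta\}$. Then $|J|\le M\omega(T)/\delta^2$, so $d_J/N\le\delta^4$ and $T$ is $(J,\delta)$-regular. Since $\eta\ge1$, parts (a) and (c) of Lemma~\ref{lem:regular} give the result.
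\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Write $D=D(\Sigma,\Sigma_*)$, $V=T^2$ and $\Sigma^{-1}=V-B$, where $0\preceq B\preceq V$ and $B$ has rank at most $k$. The matrix $H=\Gamma^\top\Sigma^{-1}\Gamma$ differs from $0\oplus V$ by rank at most $2n$. The function $\min\{(x-1)^2,1\}$ has total variation $2$ and is at most $C\psi(x)$. Interlacing therefore gives the second claim, $M\omega(T)\le C(D+n)$.

For the first claim, let $H_*=\Gamma^\top\Sigma_*^{-1}\Gamma$, a projector of corank $K$. Then
\[
\cL(\Sigma)-\cL(\Sigma_*)=D-\tr((H-H_*)E)=D-\tr((H-I)E)+O(K).
\]
It suffices to show that $\tr((H-I)E)\le D/2+Cn$.

Let $\gamma>0$ be small and assume $n\le\gamma N/4$. Until $\gamma$ is chosen, constants do not depend on it. Let $\tau$ be the larger of $2$ and the $\lceil\gamma N\rceil$th largest entry of $V$. By interlacing, $H$ has at least $\gamma N/2$ eigenvalues no smaller than that entry. So \eqref{eq:Hplus} gives
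\[
\tau\le2+4D/(\gamma N).
\]
Let $J=\{m:V_m>\tau\}$. Then $|J|\le\gamma N$ and $|J|\le M\omega(T)\le C(D+n)$. Split the $K+M$ coordinates into block $1$, consisting of the first $K$ and those in $J$, and block $2$, consisting of the rest. By \eqref{eq:Hplus}, $\tr H_{11}\le2d_J+2D\le C(D+n)$. Also $0\preceq H_{22}=V_{22}-B_{22}\preceq\tau I$. We bound the contribution of each block to $\tr((H-I)E)$.

Lemma~\ref{lem:event}(c) gives $\|E_{11}\|\le C\gamma^{1/4}$, so block $11$ contributes at most $C\gamma^{1/4}(D+n)$.

The matrix $H_{12}$ has rank at most $n$, and $H\succeq0$ implies $\|H_{12}\|_F^2\le\tau\tr H_{11}$. So the off-diagonal blocks contribute at most
\[
C\|H_{12}\|_*\le C\sqrt{n\tau(D+n)}\le C\gamma(D+n)+Cn\tau/\gamma.
\]

In block $22$, the matrix $B_{22}$ contributes at most $Cn\tau$. For $m\notin J$ we have $|V_m-1|\le\tau\min\{|V_m-1|,1\}$. By Cauchy--Schwarz and $\omega\le1$, the diagonal part contributes
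\[
\sum_{m\notin J}(V_m-1)\zeta_m\le C\tau\sqrt{M\omega(T)}\le C\sqrt{D+n}+\frac{CD}{\gamma\sqrt N}.
\]

Finally, $n\tau\le2n+4nD/(\gamma N)$. Choosing first $\gamma$ and then $c$ small enough makes the total at most $D/2+Cn$.
\end{proof}

\subsection{Upper Bounds on the Risk}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Since $\Psi'<1$ and $S_{mm}>0$ almost surely, $e_m>0$. Let $v_i$ be the right singular vectors of $TX$, and let $T_m'^2=w_mT_m^2$. Then $|T'Xv_i|^2=s_i\sum_mw_mb_{im}^2$. For $i\le k$, these numbers are weakly majorized by the top $k$ eigenvalues $s_i'$ of $T'ST'$. As $\Psi$ is convex and nondecreasing,
\[
\sum_{i\le k}\Psi(s_i')\ge\sum_{i\le k}\Big[\Psi(s_i)+s_i\Psi'(s_i)\sum_m(w_m-1)b_{im}^2\Big].
\]
Hence $\Phi_k(T')-\Phi_k(T)\le\sum_m[(w_m-1)e_m-\log w_m]$. Take $w_m=1/e_m$.
\end{proof}

The next lemma shows that $\Phi_k$ tracks the out-of-sample loss.

\begin{lemma}\label{lem:score}
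On $\cE$, let $T$ be $(J,\delta)$-regular and $D=D(\Sigma^{k,T},\Sigma_*)$. Then
\begin{equation}\label{eq:score}
D+M+\log\det\Sigma_*=\Phi_k(T)+\sum_m\bar T_m^2\zeta_m+O\big((K+k)\delta^{1/20}+d_J\varepsilon_J+\delta D\big).
\end{equation}
If $J=\emptyset$ and $k=K$, then also
\begin{gather}
\Phi_K(T)=\sum_m\big[T_m^2(1-\zeta_m)-\log T_m^2\big]+\log\det\Sigma_*+\sum_ir(\ell_i)+O(K\delta^{1/20}),\label{eq:value}\\
(1+O(\delta))D=\sum_m\psi(T_m^2)+\sum_ir(\ell_i)+O(K\delta^{1/20}).\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
Let $\eta_i=\eta(s_i)$ and $\Theta=I-\sum_{i\le k}(1-1/\eta_i)b_ib_i^\top$. The left side of \eqref{eq:score} equals $\tr(\Theta\tilde\Sigma)+\sum_{i\le k}\log\eta_i-\log\det T^2$. By \eqref{eq:blocks},
\[
\tilde\Sigma=(P\tilde SP+P^\perp)+(\Delta-P\Delta P)+P(\tilde\Sigma-\tilde S)P.
\]
Only indices with $s_i>s_+$ affect $\Theta$, and Lemma~\ref{lem:regular}(c) applies to them. So the first two terms contribute
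\[
\tr(P\tilde S)+\tr(P^\perp\bar T^2)-\sum_{i\le k}(\eta_i-1)+O(k\delta^{1/20})
\]
to $\tr(\Theta\tilde\Sigma)$. Using \eqref{eq:blocks} again,
\begin{align*}
\tr(P\tilde S)+\tr(P^\perp\bar T^2)&=\tr\tilde S+\tr\big(P^\perp\bar T(I-WW^\top)\bar T\big)\\
&=\tr\tilde S+\sum_m\bar T_m^2\zeta_m-\tr\big((0\oplus\bar TP\bar T)E\big).
\end{align*}
The matrix $0\oplus\bar TP\bar T$ has range in $\cV$ and norm at most $2$, so the last trace is $O(\|QEQ\|_*)$.

The third term contributes $\tr(H'QEQ)$, where $H'=\Gamma^\top TP\Theta PT\Gamma\succeq0$. Let $H=\Gamma^\top T\Theta T\Gamma$. Since $\|P^\perp T\Gamma\|^2\le2$ and $\Theta\preceq I$,
\[
H'\preceq2H+4I\preceq8I+2(H-2I)_+.
\]
By \eqref{eq:Hplus}, $|\tr(H'QEQ)|\le8\|QEQ\|_*+4D\|QEQ\|$. Together with \eqref{eq:QEQ}, this proves \eqref{eq:score}.

Now let $J=\emptyset$, and let $\ell_1'\ge\dots\ge\ell_K'$ be the eigenvalues of $P\tilde SP$ on the range of $P$. The matrix $TF_*T$ is supported on that range and has eigenvalues $(1+O(\delta))(\ell_i-1)$ there. So \eqref{eq:iso} gives $\ell_i'=(1+O(\delta))\ell_i$.

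We locate the $s_i$ by the standard reduction to a $K\times K$ problem \citep[see, e.g.,][]{Paul07}. Let $s\ge s_++g$. Since $Y^\top Y=A+Y^\top PY$, the number of $s_i$ above $s$ equals the number of eigenvalues of $PY(s-A)^{-1}Y^\top P$ above $1$. Write $(s-x)^{-1}=s^{-1}+s^{-2}f(x)$, where $f(x)=x/(1-x/s)$ has $\|f\|\le Cg^{-3}$. By \eqref{eq:iso} and $\hat\ell(s)\le s$,
\[
\frac{P\tilde SP}{\hat\ell(s)+Cg^2}\preceq PY(s-A)^{-1}Y^\top P\preceq\frac{P\tilde SP}{\hat\ell(s)-Cg^2}.
\]
This holds for every $s\ge s_++g$, so $\hat\ell(s_i)=\max(\ell_i',\ell_+)+O(\sqrt g)$ for $i\le K$. Therefore $\Psi(s_i)=\psi(\ell_i')-r(\ell_i')+O(\sqrt g)$, and
\[
\Phi_K(T)=\tr(P^\perp\tilde S)+K-\log\det T^2+\sum_i\big[\log\ell_i'+r(\ell_i')\big]+O(K\sqrt g).
\]
Replacing $\ell_i'$ by $\ell_i$ costs $O(K\delta)$. By \eqref{eq:blocks} and \eqref{eq:QEQ},
\[
\tr(P^\perp\tilde S)=\sum_mT_m^2(1-\zeta_m)-K+O(K\delta).
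\]
This proves \eqref{eq:value}. Substituting it into \eqref{eq:score} gives \eqref{eq:loss}.
\end{proof}

To take expectations, we need a crude bound that also holds outside $\cE$.

\begin{lemma}\label{lem:crude}
If $K\le\bar K\le cN$, then almost surely \eqref{eq:CSM} is finite and $\cL(\CSM)\le\cL(\Sigma_*)+CK$. Moreover, $\E\,D(\CSM,\Sigma_*)^2\le CN^6$.
\end{lemma}

\begin{proof}
Let $\nu$ be the minimum of $1$ and of $\lambda_{\min}(G'G'^\top)$ over all submatrices $G'$ formed by the first $K$ rows of $G$ and $\bar K+1$ others. By \eqref{eq:smallball}, $\Pr(\nu\le x)\le2^M(30x)^{N/4}$ for $x<1$, so $\E\nu^{-32}\le C$.

Consider any $\bar K$-factor model $\Sigma$, with $V$, $B$ and $H$ as in the proof of Proposition~\ref{prop:local}. Let $J$ index the $\bar K+1$ largest entries of $V$, let $\tau$ be the smallest of them, and form blocks as in that proof. Put $t_S=\tr(\Sigma^{-1}S)$ and $t=\tr(\Sigma^{-1}\Sigma_*)$. Some nonzero $a\in\R^J$ has $Ba=0$. Then $\Sigma^{-1}\succeq Vaa^\top V/(a^\top Va)$, and hence
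\[
t_S\ge\nu|Va|^2/(a^\top Va)\ge\nu\tau.
\]
Also $\sqrt{t_S}=\|H^{1/2}G\|_F\ge\sqrt{\nu\tr H_{11}}-\sqrt\tau\,\|G\|_F$ and $\tr H_{22}\le M\tau$. Combining these bounds,
\[
t=\tr H\le\Xi\,t_S,\qquad\Xi=\nu^{-2}(2+2\|G\|_F^2+M),\qquad\E\,\Xi^8\le CN^8.
\]
Since $\log\det(\Sigma^{-1}\Sigma_*)\le M\log(t/M)\le2\sqrt{Mt}$, we obtain
\begin{equation}\label{eq:coercive}
\cL(\Sigma)-\log\det\Sigma_*\ge t/\Xi-2\sqrt{Mt}.
\end{equation}
As $\Phi_k(T)\ge\cL(\Sigma^{k,T})$, the infimum \eqref{eq:CSM} is finite.

With $T=I$, von Neumann's trace inequality gives
\[
\cL(\Sigma_*)\ge\tr S-\sum_{i\le K}\big[(1-1/\ell_i)s_i-\log\ell_i\big]\ge\tr S-\sum_{i\le K}\psi(\max(s_i,1))\ge\Phi_K(I)-CK.
\]
Comparing the CSM pair with $(K,I)$ yields $\cL(\CSM)\le\cL(\Sigma_*)+CK$. So for $\Sigma=\CSM$, the left side of \eqref{eq:coercive} is at most $z=\tr(\Sigma_*^{-1}S)+CK$. It follows that $t\le2z\Xi+4M\Xi^2$ and $D\le t+z$. Since $\E z^4\le CN^4$, the moment bound follows.
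\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $(k,T)$ be the CSM pair, $n=K+k$, and $D=D(\CSM,\Sigma_*)$. Work on $\cE$. By Lemma~\ref{lem:crude} and Proposition~\ref{prop:local}, $D\le Cn$ and $M\omega(T)\le Cn$. Let $\delta=(\bar K/N)^{1/14}$ and $J=\{m:|T_m^2-1|>\delta\}$. Then $d_J\le Cn/\delta^2$, so $\varepsilon_J\le C\delta^3$ and $d_J\varepsilon_J\le Cn\delta$. Thus $T$ is $(J,\delta)$-regular, and \eqref{eq:score} becomes
\begin{equation}\label{eq:upper1}
D+M+\log\det\Sigma_*=\Phi_k(T)+\sum_m\zeta_m+\sum_{m\notin J}(T_m^2-1)\zeta_m+O(n\delta^{1/20}).
\end{equation}

We next evaluate the last sum. Proposition~\ref{prop:descent} and the near-optimality of $T$ give $\sum_m\psi(e_m)\le1/N$, and hence $\sum_m(e_m-1)^2\le C/N$. The $e_m$ are the diagonal entries of $B=\tilde S-\sum_{i\le k}s_i\Psi'(s_i)b_ib_i^\top$. With $\Theta$ as in the proof of Lemma~\ref{lem:score}, and using $S\preceq\|G\|^2\Sigma_*$,
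\[
0\preceq B\preceq C\,\Theta^{1/2}\tilde S\Theta^{1/2}\preceq C\,\Theta^{1/2}\tilde\Sigma\Theta^{1/2}.
\]
By \eqref{eq:Hplus}, the top $2n$ eigenvalues of $B$ therefore sum to at most $Cn$. Restrict $B$ and $TWW^\top T$ to the coordinates outside $J$. The second restriction has norm at most $C$, and the two differ by rank at most $2n$. Compressing both to the range of their difference shows that the difference has nuclear norm at most $Cn$. In particular,
\[
\sum_{m\notin J}\big|T_m^2(1-\zeta_m)-e_m\big|\le Cn.
\]
Write $T_m^2-1=[T_m^2(1-\zeta_m)-e_m]+(e_m-1)+T_m^2\zeta_m$. Lemma~\ref{lem:event}(b) gives
\begin{equation}\label{eq:upper2}
\sum_{m\notin J}(T_m^2-1)\zeta_m\le CnN^{-1/4}+CN^{-1/2}+(1+\delta)\sum_m\zeta_m^2\le2\rho+Cn\delta.
\end{equation}

Finally, the scaling $T_m^\circ=(1-\zeta_m)^{-1/2}$ is $(\emptyset,\delta)$-regular, and $\sum_m\log(1-\zeta_m)=-\sum_m\zeta_m-\rho+O(N^{-1/4})$. Comparing the CSM pair with $(K,T^\circ)$ and using \eqref{eq:value},
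\begin{equation}\label{eq:upper3}
\Phi_k(T)\le M-\sum_m\zeta_m-\rho+\log\det\Sigma_*+\sum_ir(\ell_i)+\kappa(K-k)+CK\delta^{1/20}.
\end{equation}
Combining \eqref{eq:upper1}--\eqref{eq:upper3}, we have on $\cE$
\[
D\le\rho+\sum_ir(\ell_i)+\kappa(K-k)+C(K+k)(\bar K/N)^{1/280}.
\]
If $\kappa=(\bar K/N)^{1/300}$ and $c$ is small, the coefficient of $k$ is negative. If $\kappa=0$, use $K+k\le2\bar K$. By Lemma~\ref{lem:crude} and Cauchy--Schwarz, the complement of $\cE$ adds at most $CN^{-7}$ to the expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
We have $T_m^{-2}=(1+f_m)\chi_m$, where $N\chi_m$ is chi-square with $N$ degrees of freedom. So for some deterministic $\delta\to0$, with probability $1-O(N^{-20})$ the event $\cE$ occurs and $T$ is $(\emptyset,\delta)$-regular. In that case \eqref{eq:loss} applies. From $\E\chi_m^{-1}=N/(N-2)$ and $\E\log\chi_m=-1/N+O(N^{-2})$, we get
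\[
\E\,\psi(T_m^2)\le f_m^2/2+1/N+O(N^{-2}).
\]
These bounds sum to $\rho+o(K)$. We always have $D\le\sum_m(\chi_m^{-1}+S_{mm})+K\log M$, whose second moment is $O(N^4)$. So the exceptional event is negligible.
\end{proof}

\subsection{Lower Bound on the Risk}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from Theorem~\ref{thm:upper}, because $r$ is increasing. For the lower bound we may replace $\bar\ell_i$ by $\min(\bar\ell_i,N)$, which changes $r(\bar\ell_i)$ by $O(1/N)$. We bound a Bayes risk.

\emph{The prior.} Let $\alpha=N^{-2/5}$ and $\beta=(K/N)^{1/4}$. Let $R=\diag(1+t_m)$, where the $t_m$ are independent with density $\alpha^{-1}\cos^2(\pi t/(2\alpha))$ on $[-\alpha,\alpha]$. Independently, let $Z$ be $M\times K$ with independent $\cN(0,1/M)$ entries, conditioned on $\|Z^\top Z-I\|\le\beta$. The conditioning removes probability $O(\exp(-c\sqrt N))$. Put
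\[
\Lambda=R^{1/2}Z\,\diag\Big(\frac{\bar\ell_i-1}{1+\beta}\Big)^{1/2},\qquad\Sigma_*=\Lambda\Lambda^\top+R.
\]
Then $\Sigma_*\in\mathcal F$ and $r(\ell_i)=r(\bar\ell_i)+O(\beta)$.

Let $\bar\Sigma=\E[\Sigma_*|\cX]$ and $\bar\Sigma_R=\E[\Sigma_*|\cX,R]$. The loss $D$ is affine in its second argument, up to a term that does not involve the first. So every estimator satisfies
\begin{equation}\label{eq:bregman}
\E D(\hat\Sigma,\Sigma_*)=\E D(\hat\Sigma,\bar\Sigma)+\E D(\bar\Sigma,\bar\Sigma_R)+\E D(\bar\Sigma_R,\Sigma_*).
\end{equation}
The first term is nonnegative. We show that the third is at least $\sum_ir(\bar\ell_i)-o(K)$ and that the second is at least $\rho-o(K)$.

Both steps use one estimate. Write $X=\Lambda G_1+R^{1/2}W$, where $G_1$ consists of the first $K$ rows of $G$. Let the columns of $U$ be the last $M-K$ eigenvectors of $S$. Then $\|U^\top X\|$ is the $(K+1)$th singular value of $X$, so it is at most $\|R^{1/2}W\|$. Hence $\|U^\top\Lambda G_1\|\le2\|R^{1/2}W\|$, and
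\begin{equation}\label{eq:xi}
\xi:=\|U^\top F_*U\|\le4\|R^{1/2}W\|^2/\lambda_{\min}(G_1G_1^\top).
\end{equation}
Thus $\xi\le C$ on $\cE$, and $\E\xi^3\le C$ by \eqref{eq:smallball}.

\emph{The cost of the factors.} Condition on $R$ and rescale so that $R=I$. The prior is now rotation invariant. So $\bar\Sigma_R$ commutes with every orthogonal matrix that commutes with $S$, and it is a scalar on each eigenspace of $S$. Among such matrices, the loss is minimized by $\Sigma^\circ=\sum_mh_m^\circ b_mb_m^\top$, where $h_m^\circ$ is the average of the $h_j^*$ over the eigenspace containing $b_m$. Nonzero eigenvalues are almost surely simple, so averaging matters only on the null space.

Fix $\Sigma_*$ and work on $\cE$ with $T=I$, $J=\emptyset$ and $\delta=\beta$. Put $\eta_m=\eta(s_m)$ for $m\le K$ and $\eta_m=1$ otherwise. All $h_m^*$ are at least $1$, and $s_m\le\|A\|\le s_++g$ for $m>K$. Lemma~\ref{lem:regular} then gives $h_m^*/\eta_m=1+o(1)$, uniformly over all $m$ with $s_m\ge s_--g$.

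By Lemma~\ref{lem:event}(a), this covers every $m$ unless $M>N$ and $s_->g$. In that case only the null space remains, and its dimension is at least $N\sqrt g$. By \eqref{eq:xi},
\[
\sum_{m>K}(h_m^\circ-1)=\tr(U^\top F_*U)\le CK.
\]
So on the null space $h_m^\circ\le1+CK/(N\sqrt g)=1+o(1)$.

Thus $h_m^\circ/\eta_m=1+o(1)$ for all $m$. The last display and the bound $\psi(x)\le(x-1)^2/2$ for $x\ge1$ give $\sum_m\psi(h_m^\circ/\eta_m)=o(K)$. By \eqref{eq:loss},
\[
D(\bar\Sigma_R,\Sigma_*)\ge D(\Sigma^\circ,\Sigma_*)=D(\Sigma^{K,I},\Sigma_*)-\sum_m\psi(h_m^\circ/\eta_m)=\sum_ir(\bar\ell_i)-o(K).
\]
This is uniform in $\Sigma_*$. Since $D\ge0$ outside $\cE$, the bound on the third term follows.

\emph{The cost of the residual variances.} Return to the original coordinates and let $\bar R=\E[R|\cX]$. Suppose for the moment that $Z$ is not conditioned, and reveal $R^{1/2}Z$, $G_1$ and $R^{1/2}W$. These determine the data. For each $m$, their information about $R_{mm}$ is that of $N+K$ independent $\cN(0,R_{mm})$ samples.

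The van Trees inequality \citep{GL95} bounds a Bayes squared error from below by the reciprocal of the sum of the mean Fisher information of the data and that of the prior. Here the two are at most $(N+K)/(2(1-\alpha)^2)$ and $\pi^2/\alpha^2$. So each $R_{mm}$ has Bayes error at least $(2-o(1))/N$. Since $\|R-\bar R\|_F^2\le4M\alpha^2$, conditioning $Z$ has a negligible effect, and
\begin{equation}\label{eq:vantrees}
\E\|R-\bar R\|_F^2\ge2\rho-o(1).
\end{equation}

Let $\Sigma_1=U^\top\bar\Sigma_RU$, $\Sigma_2=U^\top\bar\Sigma U$ and $B=U^\top(R-\bar R)U$. Since $U$ is a function of $\cX$,
\[
\Sigma_1=U^\top RU+F_1,\qquad\Sigma_2=U^\top\bar RU+F_2,
\]
where $F_1$ and $F_2$ are the corresponding conditional means of $U^\top F_*U$. They are positive semidefinite, and $\E\tr F_j\le CK$ by \eqref{eq:xi}. The event $\Omega=\{\E[\xi|\cX]\le N^{1/10}\}$ has probability $1-O(N^{-3/10})$ by Markov's inequality. On it, $\|F_2\|\le N^{1/10}$ and $\|B\|\le2\alpha$, so $\|B\|\,\|\Sigma_2\|=o(1)$.

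Projecting the data cannot increase the Kullback--Leibler divergence. Using this, and then $D((\Sigma_2^{-1}-B)^{-1},\Sigma_1)\ge0$, we find on $\Omega$ that
\begin{align*}
D(\bar\Sigma,\bar\Sigma_R)\ge D(\Sigma_2,\Sigma_1)&\ge\tr(B\Sigma_1)+\log\det(I-B\Sigma_2)\\
&\ge\tr\big(B(\Sigma_1-\Sigma_2)\big)-(\tfrac12+o(1))\tr(B\Sigma_2B\Sigma_2)\\
&\ge(\tfrac12-o(1))\|B\|_F^2-C\alpha(\tr F_1+\tr F_2).
\end{align*}
The last step uses $\Sigma_1-\Sigma_2=B+F_1-F_2$ and
\[
\tr(B\Sigma_2B\Sigma_2)\le(1+\alpha)^2\|B\|_F^2+C\alpha^2N^{1/10}\tr F_2.
\]
Now $\|B\|_F^2\ge\|R-\bar R\|_F^2-8K\alpha^2$, and the complement of $\Omega$ accounts for at most $CM\alpha^2N^{-3/10}=o(1)$ of the expectation in \eqref{eq:vantrees}. Hence $\E D(\bar\Sigma,\bar\Sigma_R)\ge\rho-o(K)$, and \eqref{eq:bregman} completes the proof.
\end{proof}

\end{document}
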